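\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A Weierstrass Theorem for Closed Rational Isothermal Surfaces}
\author{Claude}
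\date{Autonomous unpublished manuscript}

\begin{abstract}
A rational isothermal surface is a conformal immersion of a compact Riemann surface into $\R^3$ that is given, together with its unit normal, by real rational functions without real poles. It is the two-dimensional counterpart of a closed rational Pythagorean hodograph curve. We prove that every continuous map from a compact Riemann surface to $\R^3$ is a uniform limit of rational isothermal surfaces. If the map is a smooth conformal immersion on a given simply connected proper subdomain, the convergence can be made $C^\infty$ on all compact subsets of that domain. In particular, every smooth immersed sphere is approximated uniformly, and smoothly away from one point. Every regular patch over a disc is, in isothermal parameters, a $C^\infty$ limit of rational patches that have rational frames and preserve Pythagorean hodographs. The closed surfaces we construct may intersect themselves. Their Willmore energy is a multiple of $4\pi$, so they cannot in general converge in $C^2$ on the whole surface.
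\end{abstract}
\end{frontmatter}

\section{Introduction}

A rational space curve carries a rational adapted frame precisely if its speed is rational, that is, if it is a \emph{Pythagorean hodograph} (PH) curve \cite{farouki}. Such curves are obtained by integrating $\lambda\A\qi\A^*$, where $\A$ is a quaternion polynomial and $\lambda$ is a real rational function subject to residue conditions. Schröcker and Šír \cite{ss} developed this construction over the real projective line. They obtained closed regular PH curves with rational framing motions, and they used the Stone--Weierstrass theorem to decide which tangent indicatrices occur.

We ask what happens over the \emph{complex} projective line, and over other compact Riemann surfaces. The counterpart of rational speed is a first fundamental form $\sigma^2(du^2+dv^2)$ with rational $\sigma$. A rational patch with this property has a rational orthonormal frame, rational offsets and a rational area element. It also maps every planar PH curve to a spatial one \cite{ueda,kimlee}. For design, the basic question is which shapes such surfaces can have. There is again a quaternion formula for the derivative, but now $\A$ must satisfy a partial differential equation, and the primitive must be rational in two variables. Approximating $\A$ by a polynomial destroys the differential equation.

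Surfaces that merely have rational offsets admit a flexible dual description \cite{pottmann,lavicka}. The rational conformal parameterizations in the literature, in contrast, come from special families. One consists of rational minimal surfaces \cite{ueda,kimlee,fkvz} and their Möbius images, among them the Willmore spheres of Bryant \cite{bryant}. The work closest to ours concerns the soliton spheres of Taimanov \cite{taimanov99} and of Bohle and Peters \cite{bohle}. The latter authors show that these spheres have rational conformal parameterizations and quantized Willmore energy. Algebraic approximation is known within the class of minimal surfaces \cite{alarcon}. Garsia \cite{garsia} realized every closed conformal type by an algebraic surface in $\R^3$, but without asserting that the conformal map is algebraic. We know of no earlier result on the approximation of an arbitrary surface, even a small patch, by rational conformal ones.

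Our main result is Theorem~\ref{th:main}. \emph{Every continuous map from a compact Riemann surface to $\R^3$ is a uniform limit of rational conformal immersions with rational normals. On a given simply connected proper subdomain where the map is a smooth conformal immersion, all derivatives can be made to converge locally uniformly as well.} There is no condition on the genus or on the curvature. For a sphere, the subdomain may be the complement of a single point.

The proof draws on several known ideas. The quaternion representation and its Dirac equation are standard \cite{konop,kpp}. Our formula for conformal maps is a matrix form of the iterated Moutard transformation \cite{yu,taimanov15}. To approximate a patch, we complexify the Dirac equation in the manner of Vekua \cite{vekua} and adapt the factorization used in Nizhnik's inverse scattering theory for hyperbolic systems \cite{nizhnik}. Periods are corrected as in minimal surface theory \cite{alarcon}. This gives a closed surface that is accurate on a disc and uncontrolled elsewhere. The key to the global statement is Lemma~\ref{lem:step}: a step function can be added to such a surface, up to a controlled error, without losing rationality or conformality. The jump is absorbed by many small spheres, an effect related to the concentration in Donaldson's Runge theorem for instantons \cite{donaldson}.

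Section~\ref{sec:prelim} introduces the matrix formula. Section~\ref{sec:patches} treats patches and Section~\ref{sec:closed} treats closed surfaces. Examples and the computation of the Willmore energy follow in Section~\ref{sec:examples}.

\section{Isothermal Surfaces and Quaternion Matrices}
\label{sec:prelim}

We identify $\R^3$ with the vectorial quaternions and $\C$ with $\R+\R\qi$, so that $\qj z=\bar z\qj$ and $\qk z=\bar z\qk$ for $z\in\C$. A star denotes the conjugate transpose. When $\HH$ is viewed as $\C^2$, scalars act from the right. Throughout, $\Sigma$ is a compact connected Riemann surface.

\subsection{The Quaternion Representation}

A smooth map $\rr$ to $\R^3$ is a \emph{conformal immersion} if, in each holomorphic coordinate $z=u+\qi v$, the vectors $\rr_u$ and $\rr_v$ are orthogonal and have the same length $\sigma>0$. On a simply connected chart this means that
\begin{equation}\label{eq:hodograph}
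 d\rr=\A\,dz\,\qj\,\A^*,\qquad\text{that is,}\qquad \rr_u=\A\qj\A^*,\quad \rr_v=\A\qk\A^*,
\end{equation}
for a smooth quaternion function $\A$ without zeros. Then $\sigma=|\A|^2$, and the unit normal is $\mathbf n=\A\qi\A^*/\sigma$.

Put $\D\A=\A_v\qj-\A_u\qk$ and $\A_{\bar z}=\frac12(\A_u+\A_v\qi)$. The difference $\rr_{uv}-\rr_{vu}$ is twice the vector part of $(\D\A)\A^*$. Hence there is a real function $U$, the \emph{potential}, with
\begin{equation}\label{eq:dirac}
 \D\A=2U\A,\qquad\text{or equivalently}\qquad \A_{\bar z}=U\A\qk .
\end{equation}
It follows that $\rr_{uu}+\rr_{vv}=-4U\sigma\mathbf n$, so the mean curvature is $H=-2U/\sigma$.

\begin{definition}
A real function on $\Sigma$ is \emph{rational} if, near each point $p$, it is a quotient of two polynomials in the real and imaginary parts of meromorphic functions on $\Sigma$, where these functions are finite at $p$ and the denominator does not vanish at $p$. A \emph{rational isothermal surface} is a conformal immersion $\rr\colon\Sigma\to\R^3$ such that $\rr$ and $\mathbf n$ have rational components.
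\end{definition}

These functions are the regular functions of real algebraic geometry. On the Riemann sphere, identified with the unit sphere, they are the quotients of polynomials in three variables whose denominator has no zero on the sphere.

\subsection{Generating Matrices}

Fix a holomorphic line bundle $\mathcal L$ whose square is the cotangent bundle of $\Sigma$. A \emph{spinor} is a meromorphic section of $\mathcal L$. In a chart we write it as $s(z)\sqrt{dz}$ and identify it with the function $s(z)$. The product of two spinors is a meromorphic one-form. On the Riemann sphere, spinors are just rational functions of $z$.

\begin{definition}
A \emph{generating matrix} is an $N\times N$ matrix
\[
 \Omega=\Gamma+S\qj ,
\]
where $\Gamma=-\Gamma^*$ is a constant quaternion matrix and $S$ is a symmetric matrix of meromorphic functions with $dS=ss^T$ for a column $s$ of spinors. It is \emph{admissible} if the inverse $\Theta=\Omega^{-1}$ exists and is bounded on the complement of the poles of $S$.
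\end{definition}

We have $\Omega^*=-\Omega$ and $d\Omega=s\,dz\,\qj\,s^*$. Wherever $\Omega$ is invertible, it follows that
\begin{equation}\label{eq:dTheta}
 d\Theta=-\Theta\,d\Omega\,\Theta=\psi\,dz\,\qj\,\psi^*,\qquad \psi=\Theta s .
\end{equation}
Thus, for any constants $\cc\in\R^3$ and $a\in\HH^N$, the pair
\begin{equation}\label{eq:formula}
 \rr=\cc+a^*\Theta a,\qquad \A=a^*\psi
\end{equation}
satisfies \eqref{eq:hodograph}. All our surfaces will have this form.

\begin{lemma}\label{lem:regular}
If $\Omega$ is admissible, then $\Theta$ extends to a rational map on $\Sigma$, and $\psi$ extends smoothly to every chart. If, moreover, $\A$ has no zero, then \eqref{eq:formula} is a rational isothermal surface.
\end{lemma}

\begin{proof}
The meromorphic functions that are finite at a point $p$ form a principal ideal domain. Over this ring we can write $S=YX^{-1}$, where $\binom XY$ has rank $N$ at $p$. Put $Z=\Omega\bar X=\Gamma\bar X+\qj\bar Y$. Suppose that $Z(p)e=0$ for some $e\in\HH^N$. Since $\bar Xe=\Theta Ze$ and $\Theta$ is bounded, we get $\bar X(p)e=0$. Then $\bar Y(p)e=0$ as well, and so $e=0$. Hence $Z(p)$ is invertible and $\Theta=\bar XZ^{-1}$ is rational at $p$.

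The vector $\xi=X^Ts$ is holomorphic at $p$, because $\xi\xi^T=X^TY'-Y^TX'$. Therefore $\psi=-\Theta^*s=-(Z^{-1})^*\xi$ is smooth. After division from the right by a spinor that is finite and nonzero at $p$, it is rational at $p$. This division does not change $\mathbf n$, so $\mathbf n$ is rational.
\end{proof}

\section{Approximation of Patches}
\label{sec:patches}

In this section $K$ is the closed unit disc in $\C$. We first replace the potential by a polynomial. Then we express the solutions of \eqref{eq:dirac} by an integral equation whose kernel can be truncated.

\subsection{Passing to Two Complex Variables}

\begin{lemma}\label{lem:polynomial}
Let $\A$ be a smooth solution of \eqref{eq:dirac} near $K$ with smooth real potential. Then $\A$ is a limit in $C^\infty(K)$ of solutions, defined near $K$, whose potentials are real polynomials in $u$ and $v$.
\end{lemma}

\begin{proof}
Take a slightly larger closed disc $K'$, place it in a flat torus, and extend $U$ smoothly. On the torus, $\D-2U$ is elliptic and self-adjoint, so its range is the orthogonal complement of its finite-dimensional kernel. By unique continuation \cite{carleman}, no nonzero element of the kernel vanishes outside $K'$. Every function on $K'$ can therefore be extended so as to be orthogonal to the kernel. Thus, for each $k$, the operator $\D-2U\colon H^{k+1}(K')\to H^k(K')$ between Sobolev spaces is onto and has a bounded right inverse $G$.

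Choose real polynomials $U_n\to U$ in $C^k(K')$. The operators $J_n=(\D-2U_n)G$ tend to the identity. For large $n$, the function $\A+2GJ_n^{-1}\bigl((U_n-U)\A\bigr)$ is a solution with potential $U_n$, and it tends to $\A$ in $H^{k+1}(K')$. Since $k$ is arbitrary, the lemma follows.
\end{proof}

If $\A$ solves \eqref{eq:dirac}, then each of the two complex components of $(\alpha,\beta)=(\A,\A\qk)$ satisfies
\begin{equation}\label{eq:system}
 \alpha_y=U\beta,\qquad \beta_x=-U\alpha,
\end{equation}
where $x=z$ and $y=\bar z$. For polynomial $U$ we may regard $x$ and $y$ as independent complex variables. The \emph{Goursat problem} for \eqref{eq:system} prescribes $\alpha(x,y_0)=g(x)$ and $\beta(x_0,y)=h(y)$. It is equivalent to
\begin{equation}\label{eq:goursat}
 \alpha(x,y)=g(x)+\int_{y_0}^y(U\beta)(x,y')\,dy',\qquad
 \beta(x,y)=h(y)-\int_{x_0}^x(U\alpha)(x',y)\,dx'.
\end{equation}
Successive approximation converges for these Volterra equations. Holomorphic data on domains that are star-shaped about $x_0$ and $y_0$ give a unique holomorphic solution on the product of the domains, and it depends holomorphically on parameters. Likewise, continuous data on two segments give a unique continuous solution on the product of the segments.

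The next lemma is an instance of Vekua's continuation principle \cite{vekua}.

\begin{lemma}\label{lem:vekua}
If $U$ is a polynomial, every solution of \eqref{eq:system} on the real disc $\{y=\bar x,\ |x|<R\}$ extends holomorphically to the bidisc $\{|x|,|y|<R\}$.
\end{lemma}

\begin{proof}
By elliptic regularity the solution is real analytic. Let $\Delta=\{|x|<\rho\}$ be the largest disc with $\rho\le R$ such that it extends to $\Delta\times\Delta$, and suppose that $\rho<R$. Each point of $\partial\Delta$ is the center of a small disc $B$ such that the solution extends to $B\times B'$, where $B'$ is the complex conjugate of $B$. The two extensions agree on their connected overlap. Choose $x_0\in B\cap\Delta$ and $y_0=\bar x_0$. The Goursat problem at $(x_0,y_0)$ extends the solution to $(\Delta\cup B)\times(\Delta\cup B')$. Hence $\alpha(\cdot,0)$ and $\beta(0,\cdot)$ continue across every point of $\partial\Delta$. The Goursat problem at the origin now extends the solution to a larger bidisc, a contradiction.
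\end{proof}

\subsection{An Integral Equation and Its Truncation}

\begin{lemma}\label{lem:scattering}
Let $U$ be a polynomial with $U(x,y)=\overline{U(\bar y,\bar x)}$. There is an entire function $C$ with $C(x,y)=\overline{C(\bar y,\bar x)}$ such that the following holds for all nonzero $z,w\in\C$. For continuous functions $g$ on $[0,z]$ and $h$ on $[0,w]$, the system
\begin{equation}\label{eq:fredholm}
 P(x)-\int_0^wQ(y)C(x,y)\,dy=g(x),\qquad
 Q(y)+\int_0^zP(x)C(x,y)\,dx=h(y)
\end{equation}
has a unique continuous solution. Moreover, the solution of \eqref{eq:goursat} with $x_0=y_0=0$ satisfies $\alpha(z,w)=P(z)$.
\end{lemma}

\begin{proof}
On pairs of continuous functions on the two segments we use the nondegenerate bilinear form
\[
 \langle(g_1,h_1),(g_2,h_2)\rangle=\int_0^zg_1g_2\,dx+\int_0^wh_1h_2\,dy .
\]
Transposes refer to this form. Let $\mathsf T=(\mathsf T_{ij})$ be the operator that sends the input $(g,h)$ to the output $(\alpha(\cdot,w),\beta(z,\cdot))$. Any two solutions satisfy $(\alpha_1\alpha_2)_y+(\beta_1\beta_2)_x=0$. Integration over $[0,z]\times[0,w]$ shows that $\mathsf T$ preserves the form.

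For $\eta\in\C$, let $(\alpha^\eta,\beta^\eta)$ be the entire solution with $\alpha^\eta(x,\eta)=U(x,\eta)$ and $\beta^\eta(0,y)=0$. Define
\begin{equation}\label{eq:kernel}
 C(x,\eta)=\alpha^\eta(x,0),\qquad (\mathsf Ch)(x)=\int_0^wC(x,\eta)h(\eta)\,d\eta .
\end{equation}
The function $C$ is entire and does not depend on $(z,w)$. Differentiation shows that
\[
 \alpha=-\int_y^w\alpha^\eta(x,y)h(\eta)\,d\eta,\qquad
 \beta=h(y)-\int_y^w\beta^\eta(x,y)h(\eta)\,d\eta
\]
is a solution. Its input is $(-\mathsf Ch,h)$, and the first component of its output vanishes.

The substitution $(\alpha,\beta,x,y)\mapsto(\beta,-\alpha,y,x)$ turns \eqref{eq:system} into the same system with potential $\tilde U(y,x)=U(x,y)$. Let $\tilde C(y,x)$ be the kernel \eqref{eq:kernel} of $\tilde U$. We obtain a solution with input $(g,\tilde{\mathsf C}g)$ whose output has vanishing second component. The two outputs are orthogonal, and hence so are the two inputs. This gives $\tilde{\mathsf C}=\mathsf C^T$, that is, $\tilde C(y,x)=C(x,y)$. On the other hand, $\tilde U$ arises from $U$ by conjugating its coefficients, so $\tilde C$ arises from $C$ in the same way. This proves the symmetry of $C$.

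The two special solutions also show that $\mathsf T_{12}=\mathsf T_{11}\mathsf C$ and $\mathsf T_{21}=-\mathsf T_{22}\mathsf C^T$. In other words,
\[
 \mathsf T=\mathsf V\mathsf M,\qquad
 \mathsf V=\begin{pmatrix}\mathsf T_{11}&0\\0&\mathsf T_{22}\end{pmatrix},\qquad
 \mathsf M=\begin{pmatrix}1&\mathsf C\\-\mathsf C^T&1\end{pmatrix}.
\]
Iterating \eqref{eq:goursat} with $h=0$ gives $(\mathsf T_{11}g)(x)=g(x)+\int_0^x\kappa(x,x')g(x')\,dx'$ with a continuous kernel $\kappa$, and $\mathsf T_{22}$ has the same form. Consequently
\[
 (\mathsf T_{11}^Tg)(x)=g(x)+\int_x^z\kappa(x',x)g(x')\,dx',
\]
so $\mathsf T_{11}^T$ preserves the value at $x=z$.

Since $\mathsf T$ preserves the form, $\mathsf M^T\mathsf V^T\mathsf T$ is the identity. Thus $\mathsf M^T$ is onto. Being a compact perturbation of the identity, it is invertible. The system \eqref{eq:fredholm} reads $\mathsf M^T(P,Q)=(g,h)$. Its unique solution is $(P,Q)=\mathsf V^T\mathsf T(g,h)$, and therefore $P(z)=\alpha(z,w)$.
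\end{proof}

\begin{theorem}\label{th:patch}
Every smooth conformal immersion $\ff$ of a neighbourhood of $K$ into $\R^3$ is a limit in $C^\infty(K)$ of maps \eqref{eq:formula} with
\begin{equation}\label{eq:hilbert}
 s=(1,z,\dots,z^{N-1})^T,\qquad S=\Bigl(\frac{z^{m+n+1}}{m+n+1}\Bigr)_{0\le m,n<N}
\end{equation}
and with $\Omega$ invertible on $K$.
\end{theorem}

\begin{proof}
Write $d\ff=\A\,dz\,\qj\A^*$. It suffices to approximate $\A$ by functions $a^*\Theta s$, since $\cc$ takes care of the constant of integration. By Lemma~\ref{lem:polynomial} we may assume that the potential is a polynomial. By Lemma~\ref{lem:vekua}, the pair $(\alpha,\beta)=(\A,\A\qk)$ extends to a bidisc of radius greater than one. There $\beta(x,y)=\alpha(\bar y,\bar x)\qk$, because both sides are holomorphic and agree for $y=\bar x$. The Goursat data at the origin therefore satisfy $h(y)=g(\bar y)\qk$.

For $z\in K$ consider the real-linear equation
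\begin{equation}\label{eq:single}
 P(x)-\int_0^zP(x')\,dx'\,\qk\,C(x,\bar x')=g(x),\qquad x\in[0,z],
\end{equation}
for a quaternion function $P$. With $w=\bar z$ and $Q(y)=P(\bar y)\qk$, this is the first equation of \eqref{eq:fredholm}. Multiplying it by $\qk$ from the right and using the symmetry of $C$ gives the second. By Lemma~\ref{lem:scattering} and the Fredholm alternative, \eqref{eq:single} is uniquely solvable and $P(z)=\A(z)$. For $z=0$ this is trivial.

The substitution $x=\lambda z$ turns the left side of \eqref{eq:single} into a family of invertible operators on $C^0([0,1],\HH)$ that depends smoothly on $z\in K$. Replace $g$ and $C$ by their Taylor polynomials
\[
 g_N(x)=b\,s(x),\qquad C_N(x,y)=s(y)^Tc\,s(x).
\]
Here $b$ is a row of quaternions and $c$ is a Hermitian complex matrix. By adding a sufficiently small real multiple of the identity to $c$, we make $c$ invertible and retain the locally uniform convergence $C_N\to C$. The new operators and right sides converge to the old ones uniformly on $K$, with all derivatives in $u$ and $v$. Hence for large $N$ the truncated equation has a unique solution $P_N$, and $P_N(z)\to\A(z)$ in $C^\infty(K)$.

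The truncated equation forces $P_N(x)=\xi s(x)$ with a row $\xi$ depending on $z$. Put $\Gamma=(\qi c)^{-1}$, so that $\Gamma^*=-\Gamma$. As $\qk=-\qj\qi$, the equation becomes
\[
 b=\xi(1-S\qk c)=\xi(\Gamma+S\qj)\Gamma^{-1}.
\]
Unique solvability shows that $\Omega=\Gamma+S\qj$ is invertible for $z\ne0$, and $\Omega(0)=\Gamma$ is invertible too. Finally, $P_N(z)=b\Gamma\Theta s$, which has the required form with $a^*=b\Gamma$.
\end{proof}

\section{Approximation of Closed Surfaces}
\label{sec:closed}

We proceed in three steps. We extend the approximation of a patch to a rational map on $\Sigma$, we correct this map outside the patch, and we remove its singular points. A \emph{closed coordinate disc} is a set $\{|z|\le1\}$ in a chart whose image contains the closed unit disc.

\subsection{Period Conditions}

We use the Runge--Mergelyan theorem in the following form. \emph{If $E\subset\Sigma$ is compact with connected complement and $q\notin E$, then every continuous section over $E$ of a holomorphic line bundle on $\Sigma$, holomorphic in the interior of $E$, is a uniform limit of meromorphic sections with no pole other than $q$.} For functions this is due to Bishop \cite{bishop} and Royden \cite{royden}. The case of sections follows. Indeed, on $\Sigma\setminus\{q\}$ the bundle is holomorphically trivial, and it is generated by finitely many meromorphic sections with no pole other than $q$.

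A \emph{cut system} consists of piecewise smooth simple loops $\gamma_1,\dots,\gamma_\ell$ that meet only at a common base point and cut $\Sigma$ into a disc. Here $\ell$ is twice the genus, and for the sphere the system is empty. The loops can be chosen to avoid a given closed coordinate disc and a given finite set.

Let $s_1,\dots,s_N$ be spinors, where $N\ge0$, and let $q\in\Sigma$. Denote by $V$ the space of spinors $t$ such that $t$ and all products $ts_a$ have no pole other than $q$. Call $t\in V$ \emph{compatible} if the forms $t^2$ and $ts_a$ have meromorphic primitives.

\begin{lemma}\label{lem:periods}
\begin{enumerate}
\item[(a)] Fix a cut system that avoids $q$ and the poles of the $s_a$. There are $t_0\in V$ and a finite-dimensional subspace $F\subset V$ with the following property. If $t_n\in V$ tends to zero uniformly on the loops, then there are $y_n\to0$ in $F$ such that $t_n+t_0+y_n$ is compatible for large $n$.
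\item[(b)] Let $E$ be a closed coordinate disc or a finite set, containing neither $q$ nor a pole of the $s_a$. Every holomorphic section of $\mathcal L$ near $E$ is a uniform limit on $E$ of compatible spinors whose pole orders at $q$ tend to infinity.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $V$ consists of the meromorphic sections of $\mathcal L(-\Delta)$ with no pole other than $q$, where $\Delta$ is an effective divisor supported at the poles of the $s_a$. So the Runge--Mergelyan theorem applies to $V$. We may assume that the $s_a$ are linearly independent. A form with a single pole has no residue. Hence $t$ is compatible if and only if
\[
 \Pi(t)=\Bigl(\int_{\gamma_i}t^2,\ \int_{\gamma_i}ts_a\Bigr)_{i,a}\in\C^{\ell(N+1)}
\]
vanishes.

(a) Choose a subspace of $V$ of finite dimension greater than $\ell(N+1)$ that meets the span of the $s_a$ only in zero. The homogeneous equations $\Pi=0$ have a nonzero solution $t_0$ in it. We claim that the differential of $\Pi$ at $t_0$ maps $V$ onto $\C^{\ell(N+1)}$. A linear form that vanishes on its image gives a relation $\sum_i\int_{\gamma_i}y\,\phi_i=0$ for all $y\in V$, where each $\phi_i$ is a linear combination of $t_0,s_1,\dots,s_N$. By approximation, the relation holds for all continuous sections $y$ on the loops. Thus $\phi_i$ vanishes on $\gamma_i$, and hence identically. So the linear form is zero, which proves the claim. Choose $F$ such that the differential is bijective on $F$. The implicit function theorem, with continuous sections on the loops as parameters, gives (a).

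(b) Let $t$ be the given section and choose the loops disjoint from $E$. There are $t_n\in V$ that tend to $t-t_0$ on $E$ and to zero on the loops. By adding small multiples of other elements of $V$, we make their pole orders tend to infinity. Now apply (a).
\end{proof}

For the rest of this section, fix a closed coordinate disc $K$ and a point $p\notin K$.

\begin{definition}
A generating matrix is \emph{graded} if the components $s_a$ of $s$ have no pole other than $p$ and have pairwise distinct pole orders $m_a+1\ge1$ at $p$. We denote by $\mathcal R$ the set of maps \eqref{eq:formula} that come from graded admissible matrices.
\end{definition}

Let $\Omega$ be graded, let $\zeta$ be a coordinate centered at $p$, and write $s_a=c_a\zeta^{-m_a-1}+\cdots$. Then
\[
 \zeta^{m_a+m_b+1}S_{ab}\longrightarrow-\frac{c_ac_b}{m_a+m_b+1}\qquad(\zeta\to0).
\]
The limit matrix is invertible, because $\bigl(1/(m_a+m_b+1)\bigr)$ is the Gram matrix of distinct monomials on $[0,1]$. With $\Lambda=\diag(|\zeta|^{m_a+1/2})$ we have $\Lambda\Gamma\Lambda\to0$. It follows that
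\begin{equation}\label{eq:weight}
 (\Lambda S\Lambda)^{-1}\ \text{and}\ (\Lambda\Omega\Lambda)^{-1}\ \text{exist and are bounded near }p .
\end{equation}
In particular, $S^{-1}$ has no pole at $p$, and $\Omega$ is admissible as soon as it is invertible on $\Sigma\setminus\{p\}$.

\begin{lemma}\label{lem:extend}
Every smooth conformal immersion of a neighbourhood of $K$ is a limit in $C^\infty(K)$ of maps in $\mathcal R$.
\end{lemma}

\begin{proof}
It suffices to approximate a map provided by Theorem~\ref{th:patch}. Apply Lemma~\ref{lem:periods}(b) with $q=p$ successively to the components of \eqref{eq:hilbert}, on a disc slightly larger than $K$. We obtain spinors with increasing pole orders at $p$, all of whose products are exact. Normalize the primitives to vanish at the center of $K$. This gives a graded matrix $\Gamma+S\qj$ that is as close as we please to the original one in $C^\infty(K)$.

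The skew-Hermitian quaternion matrices form a space of real dimension $2N^2+N$. The pairs consisting of such a matrix and a quaternion line in its kernel form a manifold of dimension $(N-1)(2N-1)+4(N-1)=2N^2+N-3$. Since $\Sigma$ has dimension two, the matrices $\Gamma$ for which $\Gamma+S\qj$ is singular somewhere on $\Sigma\setminus\{p\}$ form a null set. A small change of $\Gamma$ therefore makes the matrix admissible.
\end{proof}

\subsection{Adding Step Functions}

\begin{lemma}\label{lem:step}
Let $\zeta$ be a chart onto a disc of radius greater than one, centered at $\zeta(p)=0$, and put $D=\{|\zeta|<1\}$. For $\rr\in\mathcal R$ and $\vv\in\R^3$ there are maps $\rr_n\in\mathcal R$ such that
\begin{enumerate}
\item[(a)] $\rr_n\to\rr+\vv$ uniformly on compact subsets of $D$,
\item[(b)] $\rr_n\to\rr$ in $C^\infty$ on compact subsets of $\Sigma\setminus\overline D$, and
\item[(c)] $\limsup_n\max_\Sigma|\rr_n-\rr|\le2|\vv|$.
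\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rr=\cc+a^*\Theta a$. We enlarge $\Omega$ by one spinor that is large in $D$ and small outside $\overline D$.

\emph{The new spinor.} Choose $1<R_0<R<R_1$ such that the chart contains $\{|\zeta|\le R_1\}$. Put $O_1=\{|\zeta|<R_1\}$ and $O_2=\Sigma\setminus\{|\zeta|\le R_0\}$. For large $k$ we have $H^1(\Sigma,\mathcal L(kp))=0$. Every bounded holomorphic section of $\mathcal L(kp)$ on the annulus $O_1\cap O_2$ is then a difference of holomorphic sections on $O_2$ and $O_1$. These are bounded, since near each boundary circle one of them is holomorphic across the circle. By the open mapping theorem, they can be chosen with norms at most a constant times that of the given section.

Apply this to $h_n=\sqrt{2n+1}\,\zeta^{-n-1}\sqrt{d\zeta}$, which is exponentially small on the annulus. We obtain a spinor $\tilde t_n$ with no pole other than $p$ such that $\tilde t_n$ is exponentially small on $O_2$ and $\zeta^k(\tilde t_n-h_n)$ is exponentially small on $O_1$. Now use Lemma~\ref{lem:periods}(a) for the sequence $n\tilde t_n$, with $q=p$ and with loops outside $O_1$. It gives a compatible spinor $t=\tilde t_n+(t_0+y_n)/n$. After increasing $k$, independently of $n$, we have
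\begin{equation}\label{eq:t}
 t=\sqrt{2n+1}\,\zeta^{-n-1}+O\bigl(n^{-1}|\zeta|^{-k}\bigr)\qquad\text{on }O_1 .
\end{equation}
Here and below, implied constants do not depend on $n$ or on the point.

\emph{Its primitives.} Let $B_a$ and $T$ be the primitives of $ts_a$ and $t^2$ whose Laurent series in $\zeta$ have no constant term. Suppose that $\phi=\sum\phi_j\zeta^j$ satisfies $|\phi|\le|\zeta|^{-l}$ on $O_1$, with $l$ fixed. Then $\phi_j=0$ for $j<-l$ and $|\phi_j|\le R_1^{-j-l}$ otherwise. For $|\zeta|\le R$, the termwise primitive of $\zeta^{-n-1}\phi$, with the residue term omitted, is therefore bounded by
\[
 |\zeta|^{-n-l}\sum_{j\ge-l,\ j\ne n}\frac{(R/R_1)^{j+l}}{|j-n|}=O\bigl(n^{-1}|\zeta|^{-n-l}\bigr).
\]
In the same way, the termwise primitive of $\phi$ is $O(|\zeta|^{1-l})$. The omitted residue terms cancel in the exact forms $ts_a$ and $t^2$. So \eqref{eq:t} gives, for $0<|\zeta|\le R$,
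\begin{align*}
 B_a&=O\bigl(n^{-1/2}|\zeta|^{-n-m_a-1}+n^{-1}|\zeta|^{-k-m_a}\bigr),\\
 T+\zeta^{-2n-1}&=O\bigl(n^{-3/2}|\zeta|^{-n-k}+n^{-2}|\zeta|^{1-2k}\bigr).
\end{align*}
With $\mu=\max(1,|\zeta|^{-2n-1})$ and $n\ge k$, this implies
\begin{equation}\label{eq:BT}
 |\zeta|^{m_a+1/2}B_a=O\bigl(n^{-1/2}\mu^{1/2}\bigr),\qquad T+\zeta^{-2n-1}=O\bigl(n^{-1}\mu\bigr).
\end{equation}
On the rest of $\Sigma$, the maximum principle shows that $B$ and $T$ are $O(n^{-1/2})$. Put $\delta=\qi+T\qj$. Then $|\delta|\ge\max(1,|T|)$ everywhere. For large $n$, we thus have $|\delta|\ge\mu/2$ on $\{|\zeta|\le R\}$.

\emph{The enlarged matrix.} For large $n$, the matrix
\[
 \Omega_n=\begin{pmatrix}\Omega&B\qj\\ B^T\qj&\delta\end{pmatrix}
\]
is a graded generating matrix with spinors $s$ and $t$. Define $\Lambda$ on $D$ as in \eqref{eq:weight}, and let it be the identity outside $D$. Then $(\Lambda\Omega\Lambda)^{-1}$ is bounded on $\Sigma\setminus\{p\}$. With $\Lambda_n=\diag(\Lambda,|\delta|^{-1/2})$, the preceding estimates give
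\[
 \Lambda_n\Omega_n\Lambda_n=\diag\bigl(\Lambda\Omega\Lambda,\ \delta/|\delta|\bigr)+O(n^{-1/2}).
\]
The block diagonal term has a uniformly bounded inverse, and $\|\Lambda_n\|\le1$. Hence $\Omega_n$ is admissible for large $n$, and
\[
 \Omega_n^{-1}=\diag(\Theta,\delta^{-1})+O(n^{-1/2})
\]
uniformly on $\Sigma$.

Choose $b\in\HH$ with $b^*\qi b=\vv$ and set
\[
 \rr_n=\cc+\vv+\binom ab^{\!*}\Omega_n^{-1}\binom ab=\rr+\vv+b^*\delta^{-1}b+O(n^{-1/2}).
\]
Since $|b|^2=|\vv|$ and $|\delta|\ge1$, we get (c). On compact subsets of $D$ we have $\delta^{-1}\to0$, which gives (a). Outside $\overline D$, the holomorphic functions $B$ and $T$ tend to zero locally uniformly. So $\Omega_n\to\diag(\Omega,\qi)$ there with all derivatives, which gives (b).
\end{proof}

\begin{lemma}\label{lem:add}
Let $\rr\in\mathcal R$, and let $\mathbf h\colon\Sigma\to\R^3$ be continuous and zero on $K$. There is a sequence in $\mathcal R$ that converges to $\rr+\mathbf h$ uniformly on $\Sigma$ and to $\rr$ in $C^\infty(K)$.
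\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of those $\mathbf h$ for which the statement holds for \emph{every} $\rr\in\mathcal R$. It is closed under addition and under uniform limits.

Let $G\subset\Sigma\setminus K$ be a simply connected domain containing $p$. Map it conformally onto the unit disc by a function $\zeta$ with $\zeta(p)=0$. For $0<\rho_0<\rho_1<1$, let $\varphi$ be the average of the indicator functions of the discs $\{|\zeta|<\rho\}$ over $\rho\in[\rho_0,\rho_1]$. This is a continuous function on $\Sigma$. Apply Lemma~\ref{lem:step} $m$ times in succession, with the vector $\vv/m$ and with $m$ equally spaced radii in $[\rho_0,\rho_1]$. Choose disjoint neighbourhoods of the $m$ circles. Each step can be made arbitrarily accurate in $C^\infty(K)$ and outside the neighbourhood of its circle. Inside that neighbourhood its error is $O(|\vv|/m)$. The total change therefore differs from $\varphi\vv$ by $O(|\vv|/m)$. Thus $\varphi\vv\in\mathcal G$ for all $\vv\in\R^3$.

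It remains to show that the functions $\varphi$ span a dense subspace of the continuous real functions that vanish on $K$. Let $\nu$ be a finite signed measure on $\Sigma\setminus K$ that annihilates them. Letting $\rho_0\to1$, we get $\nu(G)=0$ for every domain $G$ as above. Identify one such $G$ with $\R^2$ by a homeomorphism that sends $p$ to the origin. The open convex sets containing the origin are again such domains, so they have measure zero. They are closed under finite intersections and generate the Borel sets. Hence $\nu$ vanishes on all Borel subsets of $G$. Every point of the connected surface $\Sigma\setminus K$ lies in some $G$, so $\nu=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\subsection{Enforcing Regularity}

\begin{lemma}\label{lem:immersion}
Every $\rr\in\mathcal R$ is a limit, uniformly on $\Sigma$ and in $C^\infty(K)$, of immersions \eqref{eq:formula} that come from admissible matrices.
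\end{lemma}

\begin{proof}
Let $E$ be the set of zeros of $d\Theta$. By \eqref{eq:dTheta}, its points other than $p$ are the common zeros of the $s_a$, so $E$ is finite.

We first move the poles away from $E$. Replacing $(S,\Gamma)$ by $(S+\lambda I,\Gamma-\lambda\qj I)$ does not change $\Omega$. By taking $\lambda$ real and large, we may assume that $\Gamma$ is invertible and that $S$ is invertible on $E\setminus\{p\}$. Put
\[
 \hat S=-S^{-1},\qquad \hat s=S^{-1}s,\qquad \hat\Gamma=\qj^{-1}\Gamma^{-1}\qj .
\]
Then $d\hat S=\hat s\hat s^T$, and the generating matrix $\hat\Omega=\qj^{-1}\bigl(\Gamma^{-1}+(S\qj)^{-1}\bigr)\qj$ has the inverse
\[
 \hat\Theta=\qj^{-1}(\Gamma-\Gamma\Theta\Gamma)\qj .
\]
So $\hat\Omega$ is admissible and has the same set $E$. With $\hat a=\qj^{-1}\Gamma^{-1}a$ and a suitable constant, it generates the same map $\rr$. By \eqref{eq:weight} and the choice of $\lambda$, no point of $E$ is a pole of $\hat S$. We now drop the hats.

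Choose a point $q\notin K\cup E$ that is not a pole of $S$. Then $s(q)\ne0$. Lemma~\ref{lem:periods}(b) gives a compatible spinor $t$ that has no zero on $E$ and has a pole of some order $m+1\ge2$ at $q$. The primitives $B$ of $ts$ and $T$ of $t^2$ have no pole other than $q$. In a coordinate $\zeta$ centered at $q$, comparison of leading terms gives
\begin{equation}\label{eq:leading}
 \frac{BB^T}{T}=-\frac{2m+1}{m^2}\,s(q)s(q)^T\zeta+O(|\zeta|^2).
\end{equation}
For $\varepsilon>0$ consider the generating matrix
\[
 \Omega'=\begin{pmatrix}\Omega&\varepsilon B\qj\\ \varepsilon B^T\qj&\delta\end{pmatrix},\qquad \delta=\qi+\varepsilon^2T\qj .
\]
We have $\varepsilon^2|B|^2/|\delta|\le\min\bigl(\varepsilon^2|B|^2,|B|^2/|T|\bigr)$. By \eqref{eq:leading}, this tends to zero uniformly as $\varepsilon\to0$. Scaling the last row and column by $|\delta|^{-1/2}$, as in the proof of Lemma~\ref{lem:step}, shows that $\Omega'$ is admissible for small $\varepsilon$ and that its inverse is $\Theta'=\diag(\Theta,\delta^{-1})+o(1)$ uniformly. The upper left block of the inverse is
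\[
 \Theta'_{11}=(\Omega-J)^{-1}=(1-\Theta J)^{-1}\Theta,\qquad J=\varepsilon^2B\qj\,\delta^{-1}B^T\qj .
\]
Since $q\notin K$, this block also tends to $\Theta$ in $C^\infty(K)$. Thus $\Omega'$ and the vector $a'=\binom a0$ generate maps that converge to $\rr$ in the required sense.

Fix a small $\varepsilon$. We check that $d\Theta'$ has no zero. Away from the poles this holds because $s$ and $t$ have no common zero. Near a pole of $S$, the entry $\Theta'_{22}$ is close to $-\qi$, so $\Theta=\Theta'_{11}-\Theta'_{12}(\Theta'_{22})^{-1}\Theta'_{21}$ is a smooth function of $\Theta'$. As $d\Theta\ne0$ at such a pole, also $d\Theta'\ne0$. Near $q$, equation \eqref{eq:leading} gives
\[
 \Omega-J=\Omega(q)+\frac{(m+1)^2}{m^2}\,s(q)s(q)^T\zeta\,\qj+O(|\zeta|^2),
\]
so $d\Theta'_{11}(q)\ne0$.

Consequently, the smooth vector $\psi'$ that belongs to $\Omega'$ has no zero. At each point of $\Sigma$, the equation $a'^*\psi'=0$ imposes four independent real conditions on $a'$. Since $\Sigma$ has dimension two, an arbitrarily small change of $a'$ removes all zeros of $a'^*\psi'$.
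\end{proof}

We can now assemble the main result.

\begin{theorem}\label{th:main}
Let $\Sigma$ be a compact connected Riemann surface, and let $W\subsetneq\Sigma$ be a simply connected domain or the empty set. Let $\ff\colon\Sigma\to\R^3$ be a continuous map whose restriction to $W$ is a smooth conformal immersion. Then there are rational isothermal surfaces $\rr_n\colon\Sigma\to\R^3$, all of the form \eqref{eq:formula}, that converge to $\ff$ uniformly on $\Sigma$ and in $C^\infty$ on every compact subset of $W$.
\end{theorem}

\begin{proof}
If $W$ is empty, a uniformly small change makes $\ff$ a conformal immersion on a small disc. So we may assume that $W$ is not empty. By the uniformization theorem, $W$ is exhausted by closed coordinate discs. It therefore suffices to approximate $\ff$ uniformly on $\Sigma$ and in $C^k(K)$, for one such disc $K$ and one $k$. Choose $p\notin K$ and $\varepsilon>0$.

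Lemma~\ref{lem:extend} gives $\rr\in\mathcal R$ with $\|\ff-\rr\|_{C^k(K)}<\varepsilon$. Multiplying $\ff-\rr$ by a cut-off function, we obtain a continuous map $\mathbf h$ that is zero on $K$ and satisfies $|\ff-\rr-\mathbf h|<\varepsilon$ on $\Sigma$. By Lemma~\ref{lem:add}, some map in $\mathcal R$ is within $2\varepsilon$ of $\ff$, both uniformly and in $C^k(K)$. By Lemma~\ref{lem:immersion}, some immersion coming from an admissible matrix is within $3\varepsilon$ of $\ff$ in both senses. By Lemma~\ref{lem:regular}, it is a rational isothermal surface.
\end{proof}

\begin{corollary}
Let $\ff$ be a smooth immersion of a closed connected oriented surface into $\R^3$, and give the surface the induced complex structure. Then $\ff$ is a uniform limit of rational isothermal surfaces. The convergence can be made $C^\infty$ on compact subsets of the complement of a prescribed point if the genus is zero, and of a prescribed cut system otherwise.
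\end{corollary}

\begin{proof}
Take $W$ to be the complement in question.
\end{proof}

\begin{corollary}
After an isothermal reparameterization, every smooth regular patch over a closed disc is a $C^\infty$ limit of restrictions of rational isothermal spheres $\rr$ with
\[
 \rr_u=\A\qj\A^*,\qquad \rr_v=\A\qk\A^*,
\]
where $\A(u,v)$ is a rational quaternion function without real zeros or poles. Each such $\rr$ maps regular bounded planar rational PH curves to regular bounded spatial rational PH curves. The Darboux frames of the image curves define closed bounded rational framing motions in the sense of \cite{ss}.
\end{corollary}

\begin{proof}
Extend the patch to a slightly larger open disc and introduce isothermal parameters there. Restrict it to an intermediate disc $W$, extend it continuously to the Riemann sphere, and apply Theorem~\ref{th:main}. Spinors are rational functions of $z$, so $\A=a^*\Theta s$ is rational. If a planar curve $z(t)$ has rational speed $\lambda$, its image has speed $\lambda|\A|^2$. Its unit tangent, the normal $\mathbf n$ and their cross product are then rational.
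\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}\label{ex:revolution}
For $N=1$, $S=z$, $\Gamma=\qi$ and $a=1$ we get the round sphere $\rr=(\qi+z\qj)^{-1}$. Now take $N=2$ in \eqref{eq:hilbert}, with $\Gamma=\qi\diag(\gamma,\frac13)$ and $a=(1,0)^T$. Then $\rr=\mathbf x^{-1}$, where
\[
 \mathbf x=\gamma\qi+\frac{3|z|^4\qi+(4+|z|^6)z\qj}{4(1+|z|^6)},\qquad
 \sigma=\frac{4+|z|^6}{4(1+|z|^6)\,|\mathbf x|^2}.
\]
For real $\gamma\ne0$, the vector $\mathbf x$ has no zero. Since $|z|^2\sigma\to4$, the surface is regular at infinity as well. It is a closed surface of revolution of the kind studied in \cite{taimanov99}.
\end{example}

\begin{example}
The construction of Theorem~\ref{th:patch} is explicit. The function $\A=\exp(2u\qk)$ belongs to a circular cylinder and has potential $U=1$. The Goursat datum and the kernel \eqref{eq:kernel} are
\[
 g(x)=\sum_{n\ge0}\qk^n\frac{x^n}{n!},\qquad C(x,y)=\sum_{n\ge0}\frac{(xy)^n}{n!^2}.
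\]
We therefore take $S$ as in \eqref{eq:hilbert}, $\Gamma=-\qi\diag(n!^2)_{0\le n<N}$ and $a^*=(\qk^n/n!)_{0\le n<N}\,\Gamma$. The matrix $\qi\Omega$ is the sum of a positive diagonal matrix and a skew-Hermitian one, so it is invertible for all $z\in\C$. By \eqref{eq:weight}, $\Omega$ is admissible. With suitable constants $\cc$, we obtain rational maps of the whole sphere that converge to the cylinder in $C^\infty$ on compact subsets of $\C$.
\end{example}

The next statement shows why our construction needs an exceptional set. It is the counterpart of the quantization known for soliton spheres \cite{bohle}.

\begin{proposition}\label{prop:willmore}
If the immersion \eqref{eq:formula} comes from an admissible matrix, then its Willmore energy $\int_\Sigma H^2\,dA$ is an integer multiple of $4\pi$.
\end{proposition}

\begin{proof}
Differentiating $\A=a^*\Theta s$ shows that $U$ is the $\qi$-component of $s^*\Theta s$. If $\Theta=\Theta_1+\Theta_2\qj$ with complex matrices $\Theta_1$ and $\Theta_2$, this means $U\qi=s^*\Theta_1s$. Represent quaternion matrices by complex ones via $M_1+M_2\qj\mapsto\bigl(\begin{smallmatrix}M_1&M_2\\-\bar M_2&\bar M_1\end{smallmatrix}\bigr)$, and let $\tau>0$ be the determinant of $\Omega$ in this representation. Since $\Omega$ is harmonic away from the poles,
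\[
 \partial_z\partial_{\bar z}\log\tau
 =-\operatorname{tr}\left[\Theta\begin{pmatrix}0&0\\-\bar ss^*&0\end{pmatrix}\Theta\begin{pmatrix}0&ss^T\\0&0\end{pmatrix}\right]
 =|s^*\Theta_1s|^2=U^2 .
\]
Hence $H^2\,dA=4U^2\,du\,dv=(\partial_u^2+\partial_v^2)\log\tau\,du\,dv$. Near a pole, in the notation of Lemma~\ref{lem:regular}, $\tau$ is $|\det X|^{-2}$ times a smooth positive function. By Green's formula, each pole contributes $4\pi$ times the order of vanishing of $\det X$.
\end{proof}

For instance, the two surfaces of Example~\ref{ex:revolution} have energies $4\pi$ and $16\pi$.

\section{Conclusion}

Rational isothermal parameterizations can approximate any shape. They approximate every continuous map of a compact Riemann surface uniformly, and they can simultaneously approximate all derivatives on a simply connected proper subdomain where the map is a smooth conformal immersion. In the case of the sphere, they provide two-parameter rational framing motions and preserve the PH property of curves.

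Several questions remain. By Proposition~\ref{prop:willmore}, surfaces of the form \eqref{eq:formula} are not $C^2$-dense among closed conformal immersions. We do not know whether every rational isothermal surface has quantized Willmore energy. We also do not know whether $W$ in Theorem~\ref{th:main} may be an arbitrary proper subdomain, or whether an embedded closed surface has embedded approximations. Finally, our proof gives no degree bound. For design purposes it would be valuable to find one, at least for the patches of Theorem~\ref{th:patch}.

\end{document}
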